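# Shrinkage Estimators of the Mean Dominating the Maximum Likelihood Estimator in All Dimensions at Once: a Law of the Iterated Logarithm for the Risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We observe an infinite sequence of independent variables $X_i\sim N(\theta_i,\sigma^2)$. We construct a single estimator whose first $p$ coordinates dominate the maximum likelihood estimator under quadratic loss for every $p\ge3$. When $\sigma^2=1$ and $(\theta_1^2+\dots+\theta_p^2)/p\to c$, its risk exceeds that of the $p$-dimensional James-Stein estimator by at most $(4/(1+c)+o(1))\log\log p$. Conversely, for every $c\ge0$, every estimator has an excess of this size for infinitely many $p$ at some such $\theta$. For sequential estimators, the optimal excess in the same sense is $(2/(1+c))\log p$. When $\sigma^2$ is unknown and an independent chi-square estimate is available, we obtain corresponding risk bounds valid for all $(\theta,\sigma)$, and we show that their constants are optimal among bounds of that form.*

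**Keywords:** *James-Stein estimator, iterated logarithm, multivariate normal distribution, quadratic risk, sequential compound estimation, shrinkage estimator.*

## I. Introduction

C. Stein [21] proved that the maximum likelihood estimator $X$ of the mean of $N_p(\theta,\sigma^2I_p)$ is inadmissible under quadratic loss when $p\ge3$. W. James and C. Stein [11] gave the improvements
$$\delta_{JS}=\Big(1-\frac{p-2}{\|X\|^2}\Big)X\quad(\sigma^2=1),\qquad \delta^\sigma_{JS}=\Big(1-\frac{(p-2)S^2}{(n+2)\|X\|^2}\Big)X\quad(\sigma^2\text{ unknown}),$$
where $S^2\sim\sigma^2\chi^2_n$ is independent of $X$.

Suppose that $\|\theta\|^2/(p\sigma^2)\to c$. G. Casella and J.T. Hwang [7] found that the risk ratio of $\delta_{JS}$ to $X$ tends to $c/(1+c)$. For $\delta_{JS}^\sigma$ and fixed $n$, D. Benmansour and A. Hamdaoui [1] found the limit $(c+\frac2{n+2})/(1+c)$.

A. Hamdaoui, N. Mezouar, D. Benmansour and D. Bouguenna [9] considered two families which dominate the James-Stein estimator, due to T.F. Li and W.H. Kuo [14] and to D. Benmansour and T. Mourid [2]. They obtained the limit $c/(1+c)$ for both, when $\sigma^2$ is known or $n\to\infty$. They read this as a stability of domination when the dimension grows.

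In all these results the estimator changes with $p$: each new coordinate leads to a new estimate of $\theta_1$. The same holds for the other improvements of $\delta_{JS}$, from P.Y.-S. Shao and W.E. Strawderman [19] to Y. Maruyama and A. Takemura [15]. We ask how far the stability can be pushed. Can one estimator serve for all dimensions, and at what cost?

More precisely, let $X_1,X_2,\dots$ be independent with $X_i\sim N(\theta_i,\sigma^2)$. An *estimator* is a sequence $\delta=(\delta_1,\delta_2,\dots)$ of measurable functions of all the data. Its risk in dimension $p$ is
$$R_p(\delta,\theta)=E_\theta\sum_{i=1}^p(\delta_i-\theta_i)^2 .$$
We call $\delta$ *sequential* if $\delta_k$ uses only $X_1,\dots,X_{\max(k,3)}$, together with $S^2$ when $\sigma^2$ is unknown.

Domination under a whole class of quadratic losses was studied by L.D. Brown [5] and N. Shinozaki [20]. P.K. Bhattacharya [3] combined nested James-Stein estimators, but his combination depends on the weights of the loss. Blockwise Stein rules, as in L. Cavalier and A.B. Tsybakov [8], control the risk over complete blocks.

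Sequential compound estimation goes back to E. Samuel [18]. For bounded signals, T. Moon and T. Weissman [16] obtained a regret of order $\log p$ against the best linear filter. These works do not determine how much of the James-Stein saving can be kept in all dimensions together.

Our aim is twofold.

Firstly, the James-Stein estimator saves $(p-2)^2E(\|X\|^{-2})$ when $\sigma^2=1$. We construct one estimator which saves at least $\gamma_pE(\|X\|^{-2})$ in every dimension $p\ge3$ and at every $\theta$, where
$$\gamma_p>0,\qquad \sqrt{\gamma_p}=p-(2+o(1))\log\log p .$$
We also give a sequential estimator in closed form, with $p-\log p+O(1)$ in place of $\sqrt{\gamma_p}$. Both extend to unknown $\sigma^2$.

Secondly, we show that neither correction term can be reduced. In particular, no estimator dominates the James-Stein estimator in all large dimensions. So the limiting ratios of [9] can be guaranteed by a single estimator, but the improvement on $\delta_{JS}$ enjoyed by the families of [9] cannot.

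Several ideas are borrowed. The summation by parts in Proposition 5 is the "be the leader" argument, and it comes, like the use of a random perturbation, from J. Hannan [10] and A. Kalai and S. Vempala [12]. Keeping an estimate until it leaves a confidence interval is in the spirit of O.V. Lepski [13]. The first lower bound rests on the cost of superefficiency, as in [13] and L.D. Brown and M.G. Low [6]. The second is an analogue of the coding bound of J. Rissanen [17].

In Section II we recall two classical results. Section III contains the two constructions and the lower bounds. Section IV gives numerical values, and three technical lemmas are proved in the appendix.

## II. Preliminary

We write
$$Q_p=\sum_{i\le p}X_i^2,\qquad \|\theta\|_p^2=\sum_{i\le p}\theta_i^2,\qquad \nu=\frac n{n+2},\qquad \Theta_c=\Big\{\theta:\ \frac{\|\theta\|_p^2}{p\sigma^2}\to c\Big\}.$$
We also use $Q_p$ for the corresponding function of a point $x$. When the variance is known, we take $\sigma^2=1$.

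A sequence $g=(g_1,g_2,\dots)$ is *regular* if each $g_i$ depends on finitely many coordinates, is locally Lipschitz on $\{Q_3>0\}$, and satisfies $g_i^2+|\partial_ig_i|\le C_i/Q_3$ almost everywhere for some constant $C_i$. We put
$$D_pg=\sum_{i\le p}(2\partial_ig_i+g_i^2).$$

**Lemma 1** *(C. Stein [22]; see also [4]). If $g$ is regular, then*
$$R_p(X+g,\theta)=p+E\,D_pg\quad(\sigma^2=1),\qquad R_p\Big(X+\frac{S^2}{n+2}\,g,\theta\Big)=p\sigma^2+\nu\sigma^4E\,D_pg. \tag{2.1}$$

This follows from $E[(X_i-\theta_i)g_i]=\sigma^2E\,\partial_ig_i$ and the first two moments of $S^2$.

The James-Stein estimator computed from $X_1,\dots,X_p$ has the risk (2.1) with $-(p-2)^2/Q_p$ in place of $D_pg$. We denote this risk by $R_p^{JS}(\theta)$, and we define the *excess*
$$\mathcal E_p(\delta,\theta)=R_p(\delta,\theta)-R_p^{JS}(\theta).$$

**Lemma 2** *(G. Casella and J.T. Hwang [7]). For $p\ge3$ and $\lambda=\|\theta\|_p^2/\sigma^2$,*
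$$\frac1{p-2+\lambda}\le\sigma^2E\Big(\frac1{Q_p}\Big)\le\frac p{(p-2)(p+\lambda)} .\tag{2.2}$$

For $\sigma^2=1$, the left inequality gives the oracle inequality
$$R_p^{JS}(\theta)\le2+\frac{p\lambda}{p+\lambda}\le 2+p(1-b)^2+b^2\|\theta\|_p^2\qquad\text{for all real }b. \tag{2.3}$$

## III. Main results

### 3.1. A sequential family

Let $\gamma^s_3=1$. For $k\ge4$, define $a_k>0$ and $\gamma_k^s$ by
$$a_k^2+a_k=\gamma^s_{k-1},\qquad \gamma^s_k=a_k^2+3a_k .$$
We consider
$$g^s_i=-\frac{x_i}{Q_3}\quad(i\le3),\qquad g^s_k=-\frac{a_kx_k}{\sqrt{Q_{k-1}Q_k}}\quad(k\ge4). \tag{3.1}$$
By Lemma 12 in the appendix, $\sqrt{\gamma_p^s}=p-\log p+O(1)$ and $0.48(p-2)^2\le\gamma_p^s\le(p-2)^2$.

**Proposition 3** *The sequence $g^s$ is regular, and $D_pg^s\le-\gamma^s_p/Q_p$ for all $p\ge3$.*

**Proof.** We have $D_3g^s=-1/Q_3$. For $k\ge4$, we have $\partial_kg_k^s=-a_kQ_{k-1}^{1/2}Q_k^{-3/2}$ and $(g_k^s)^2\le a_k^2/Q_{k-1}$, from which regularity follows. With $t=Q_{k-1}/Q_k$,
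$$\begin{aligned}Q_{k-1}\Big(\frac{\gamma^s_{k-1}}{Q_{k-1}}-\frac{\gamma^s_k}{Q_k}-2\partial_kg^s_k-(g_k^s)^2\Big)&=a_k(1-3t+2t^{3/2})\\&=a_k(1-\sqrt t)^2(1+2\sqrt t)\ge0 .\end{aligned}$$
We conclude by summing over $k$. ■

### 3.2. A family which looks ahead

The factor in (3.1) is re-estimated at every step, which costs about $2/k$ at step $k$. We now carry one shrinkage factor backwards through the dimensions, and change it only when it leaves an interval around the James-Stein factor. The width of the interval is random, and its law is chosen so that the changes almost pay for themselves.

**The constants.** For $j\ge3$ let
$$t_j=\lfloor e^{j/\log j}\rfloor,\qquad \rho_j=1+(\log j)^{-1/2},\qquad \Lambda_j=(2\log j+6\log\log j)^{1/2},$$
$$v_j=(2\rho_j^3t_j)^{1/2},\qquad H_j=8+v_j\Lambda_j,\qquad \omega_j=\frac{4\Lambda_j^2}{e^{\Lambda_j^2/2}-1}.$$
Then $t_{j-1}/t_j=1-O(1/\log j)$ and $\log\log t_j\sim\log j$. Moreover $H_j^2\sim4t_j\log\log t_j$ and $\sum_j\omega_j<\infty$.

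Fix a large integer $j_0$ and put $k_0=t_{j_0}$. For $j>j_0$, the $j$-th *cell* is $C_j=\{t_{j-1}+1,\dots,t_j\}$. It is *terminal* if $j=2^{l^2}$ for some integer $l$. For $j>j_0$, let $r_{t_j+1}=\omega_j+12$ if $C_j$ is terminal, and $r_{t_j+1}=\omega_j$ otherwise. Let $r_k=0$ for all other $k$, and define
$$\mu_{k_0}=\sqrt{\gamma^s_{k_0}},\qquad \mu_k=\mu_{k-1}+1-r_k\quad(k>k_0).$$

We have $0\le k-\mu_k\le C\log k$, with $C$ independent of $j_0$. So we can choose $j_0$ such that the $t_j$, $j\ge j_0$, increase strictly and, for all $j>j_0$ and $k\in C_j$,
$$\rho_j^2\le2,\qquad \frac{t_j}{\rho_j}\le\mu_k-H_j,\qquad \mu_k+H_j\le\rho_jt_j,\qquad \gamma_k:=\mu_k^2-H_j^2-24t_j\ge\frac{k^2}2. \tag{3.2}$$
For $k\le k_0$ we put $\gamma_k=\gamma_k^s$. Once $j_0$ is fixed, $k-\mu_k=O(\sqrt{\log\log k})$. Hence
$$\gamma_p=p^2-(4+o(1))\,p\log\log p,\qquad \gamma_p\ge0.48(p-2)^2\quad(p\ge3). \tag{3.3}$$

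**The estimator.** Let $\xi_j$, $j>j_0$, be independent, with density proportional to $e^{s^2/2}$ on $[0,\Lambda_j]$. Put $h_j=8+v_j\xi_j$, and let $E_h$ denote the expectation over these widths. For $k\in C_j$ let
$$I_k=\Big[\frac{\mu_k-h_j}{Q_k},\ \frac{\mu_k+h_j}{Q_k}\Big].$$

If $k$ is the last index of a terminal cell, put $b_k=\mu_k/Q_k$. For any other $k>k_0$, let $b_k$ be the point of $I_k$ nearest to $b_{k+1}$. Each $b_k$ is thus obtained by a finite backward recursion, and it lies in $I_k\subset(0,\infty)$. Finally, let
$$g^h_k=g^s_k\quad(k\le k_0),\qquad g_k^h=-b_kx_k\quad(k>k_0),\qquad g=E_hg^h. \tag{3.4}$$
The averaged sequence $g$ is not random. The following lemma explains the law of the widths.

**Lemma 4** *Let $C_j$ be a non-terminal cell, and put $\bar b=b_{t_j+1}$ and $V=\sum_{k\in C_j}|b_{k+1}-b_k|$. For every $x$ with $Q_3>0$,*
$$E_h\big[4\rho_j^2\,\bar b\,\mathbf 1_{\{V>0\}}-(2h_j-16)V\big]\le2\omega_j\,E_h\bar b .$$

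**Proof.** We drop the index $j$ from $h,H,\rho,t,v,\xi,\Lambda,\omega$, and condition on the widths of the later cells. This fixes $\bar b$ and
$$y=\min\Big(H,\ \max_{k\in C_j}|Q_k\bar b-\mu_k|\Big).$$
We have $V=0$ exactly when $\bar b$ lies in every $I_k$, $k\in C_j$. Since $h<H$ almost surely, $\{V>0\}=\{h<y\}$ almost surely.

Let $k$ attain the maximum, and put $z=Q_k\bar b$. Since $b_k\in I_k$,
$$V\ge\operatorname{dist}(\bar b,I_k)=\bar b\,\frac{(|z-\mu_k|-h)_+}{z}\ge\bar b\,\frac{(y-h)_+}{\rho t}.$$
If $z\le\mu_k+H$, the last inequality follows directly from (3.2). If $z>\mu_k+H$, it follows from (3.2) and $1-(\mu_k+h)/z\ge(H-h)/(\mu_k+H)$.

Write $y=8+v\eta$, so that $\eta\le\Lambda$. As $v^2=2\rho^3t$, the quantity in brackets is at most
$$4\rho^2\bar b\,\big[\mathbf 1_{\{\xi<\eta\}}-\xi(\eta-\xi)_+\big].$$
This vanishes if $\eta\le0$. For $\eta>0$, an integration by parts gives
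$$\int_0^\eta\big(1-s(\eta-s)\big)e^{s^2/2}\,ds=\eta\le\Lambda .$$
The normalizing constant of the density of $\xi$ is at least $\Lambda^{-1}\int_0^\Lambda se^{s^2/2}ds=(e^{\Lambda^2/2}-1)/\Lambda$. So the conditional expectation is at most $\rho^2\omega\bar b\le2\omega\bar b$. ■

**Proposition 5** *The sequence $g$ is regular, and $D_pg\le-\gamma_p/Q_p$ almost everywhere for all $p\ge3$.*

**Proof.** Each $b_i$ is built from finitely many functions $\mathrm{const}/Q_k$ by taking maxima and minima. So it is locally Lipschitz on $\{Q_3>0\}$, uniformly in $h$.

Call $k>k_0$ a *contact* if it ends a terminal cell or if $b_k\ne b_{k+1}$. Let $\tau(i)$ be the first contact $\ge i$. Fix $h$, and discard the null set of $x$ on which two of the functions $(\mu_k\pm h_j)/Q_k$, $\mu_k/Q_k$ with different $k$ coincide. Then, locally, $\tau(i)$ is constant and $b_i=\mathrm{const}/Q_{\tau(i)}$. Therefore
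$$2\partial_ig_i^h+(g_i^h)^2=x_i^2b_i^2-2b_i+\frac{4x_i^2b_i}{Q_{\tau(i)}}\qquad(i>k_0). \tag{3.5}$$
In particular $|\partial_ig_i^h|\le3b_i$, and $b_i\le\rho_jt_j/Q_i$ for $i\in C_j$. So $g$ is regular. By Jensen's inequality, $D_pg\le E_hD_pg^h$ almost everywhere. For $p\le k_0$ the result is Proposition 3.

Put $F_k(b)=Q_kb^2-2\mu_kb$. Let $K$ be either $k_0$ or the end of a terminal cell, and let $K'$ be the end of the next terminal cell. We assume
$$E_hD_Kg^h\le-\frac{(\mu_{K+1}-1)^2}{Q_K}, \tag{3.6}$$
which holds for $K=k_0$. We shall deduce
$$E_hD_pg^h\le E_h\big[F_p(b_p)+12b_p\big]\qquad(K<p\le K'). \tag{3.7}$$

Fix such a $p$. In the sums below, $j$ runs over the cells which meet $\{K+1,\dots,p\}$, and
$$V_j=\sum_{k\in C_j,\ k<p}|b_{k+1}-b_k|,\qquad \bar b_j=b_{\min(t_j+1,\,p)} .$$

On the one hand, we bound the first two terms on the right of (3.5). For every real $b$,
$$-\frac{(\mu_{K+1}-1)^2}{Q_K}+x_{K+1}^2b^2-2b\le F_{K+1}(b),\qquad x_i^2b^2-2b=F_i(b)-F_{i-1}(b)-2r_ib .$$
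At an endpoint of $I_k$, $k\in C_j$, the convex function $F_k$ has outward slope $2h_j$. Hence
$$F_k(b_{k+1})-F_k(b_k)\ge2h_j|b_{k+1}-b_k|\qquad(K<k<p).$$
Summation by parts now gives
$$-\frac{(\mu_{K+1}-1)^2}{Q_K}+\sum_{i=K+1}^p(x_i^2b_i^2-2b_i)\le F_p(b_p)-\sum_j2h_jV_j-2\sum_{j:\,t_j<p}\omega_j\bar b_j . \tag{3.8}$$

On the other hand, we group the terms $x_i^2b_i/Q_{\tau(i)}$, $K<i\le p$, according to the value of $\tau(i)$. The indices with $\tau(i)\ge p$ have $\tau(i)=\tau(p)$, so they contribute at most $b_p$.

If $V_j=0$, there is no contact below $p$ in $C_j$. Otherwise let $\tau_1<\dots<\tau_q$ be these contacts. The indices with $\tau(i)=\tau_1$ contribute at most $b_{\tau_1}$. For $l\ge2$, by (3.2), those with $\tau(i)=\tau_l$ contribute
$$b_{\tau_l}\frac{Q_{\tau_l}-Q_{\tau_{l-1}}}{Q_{\tau_l}}\le\rho_jt_j\Big(\frac1{Q_{\tau_{l-1}}}-\frac1{Q_{\tau_l}}\Big).$$
These bounds telescope. By (3.2) again, their sum is at most $\rho_j^2b_{\tau_1}-b_{\tau_q}$. Since $|b_{\tau_l}-\bar b_j|\le V_j$, the whole cell contributes at most
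$$(1+\rho_j^2)b_{\tau_1}-b_{\tau_q}\le\rho_j^2\bar b_j+4V_j .$$
Thus
$$\sum_{i=K+1}^p\frac{4x_i^2b_i}{Q_{\tau(i)}}\le4b_p+\sum_j\big(4\rho_j^2\bar b_j\mathbf 1_{\{V_j>0\}}+16V_j\big). \tag{3.9}$$

We add (3.8) and (3.9), apply $E_h$, and use (3.5) and (3.6). The cells with $t_j<p$ are not terminal, and by Lemma 4 their total contribution is nonpositive. The cell containing $p$ contributes at most $8E_hb_p$, because $h_j\ge8$ and $\bar b_j=b_p$. This proves (3.7).

For $p=K'$, the right side of (3.7) equals $-(\mu_{K'}^2-12\mu_{K'})/Q_{K'}$. Since $0\le\mu_{K'+1}-1\le\mu_{K'}-12$, we obtain (3.6) for $K'$. By induction, (3.7) holds for all $p>k_0$.

Finally, let $p\in C_j$ and $u=Q_pb_p$. Then $|u-\mu_p|\le H_j$ and $u\le2t_j$, so
$$Q_p\big(F_p(b_p)+12b_p\big)=(u-\mu_p)^2-\mu_p^2+12u\le-\gamma_p .\qquad■$$

**Theorem 6**

**$\sigma$ known:** *Let $\delta^*=X+g(X)$ and $\delta^s=X+g^s(X)$. For all $\theta$ and all $p\ge3$,*
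$$R_p(\delta^*,\theta)\le p-\gamma_pE(1/Q_p),\qquad R_p(\delta^s,\theta)\le p-\gamma^s_pE(1/Q_p).$$
*So both estimators dominate $X$ in every dimension $p\ge3$. For $c\ge0$ and $\theta\in\Theta_c$,*
$$\limsup_{p\to\infty}\frac{\mathcal E_p(\delta^*,\theta)}{\log\log p}\le\frac4{1+c},\qquad \limsup_{p\to\infty}\frac{\mathcal E_p(\delta^s,\theta)}{\log p}\le\frac2{1+c}. \tag{3.10}$$

**$\sigma$ unknown:** *Let $\delta^*=X+\frac{S^2}{n+2}g(X)$ and $\delta^s=X+\frac{S^2}{n+2}g^s(X)$. For all $\theta$, $\sigma$, $n\ge1$ and $p\ge3$,*
$$R_p(\delta^*,\theta)\le p\sigma^2-\nu\gamma_p\sigma^4E(1/Q_p), \tag{3.11}$$
*and the same holds for $\delta^s$ with $\gamma_p^s$. The bounds (3.10) hold with right sides multiplied by $\nu\sigma^2$. On $\Theta_c$, the upper limit of either risk ratio to $X$ is at most $(c+\frac2{n+2})/(1+c)$ for fixed $n$, and at most $c/(1+c)$ when $n,p\to\infty$.*

**Proof.** The risk bounds follow from Lemma 1 and Propositions 3 and 5. By (2.2), $p\sigma^2E(1/Q_p)\to1/(1+c)$ on $\Theta_c$. It remains to use $(p-2)^2-\gamma_p\sim4p\log\log p$ and $(p-2)^2-\gamma^s_p\sim2p\log p$. ■

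### 3.3. Lower bounds

**$\sigma$ known:** Fix $c\ge0$ and put $B=1/(1+c)$. Our priors have two levels. We first draw a sequence $\beta=(\beta_i)$ in $[B/2,B]$ which tends to $B$. Given $\beta$, the $\theta_i$ are independent $N(0,\beta_i^{-1}-1)$.

By the strong law of large numbers, $\theta\in\Theta_c$ almost surely. Given $\beta$, the $X_i$ are independent $N(0,\beta_i^{-1})$. Given $(X,\beta)$, the $\theta_i$ are independent $N(\delta_i^\beta,1-\beta_i)$, where $\delta_i^\beta=(1-\beta_i)X_i$.

From now on, $P$ and $E$ refer to the joint law. For an estimator $\delta$ and a number $b$, put
$$\Delta_p=\sum_{i\le p}(\delta_i-\delta_i^\beta)^2,\qquad W_p(b)=\sum_{i\le p}(\beta_i-b)^2 .$$

**Lemma 7** *Let $p\ge3$ and $b\in[B/2,B]$ be functions of $\beta$, with $p$ bounded. Let $A$ be an event determined by $\theta$, on which $\mathcal E_p(\delta,\theta)\le\Gamma$ for a constant $\Gamma$. Then, for $0<\varepsilon<1$,*
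$$(1-\varepsilon)E(\mathbf 1_A\Delta_p)\le\Gamma P(A)+\varepsilon^{-1}+C\big(1+EW_p(b)\big),$$
*where $C$ depends only on $c$.*

**Proof.** We can write $\sum_{i\le p}(\delta_i-\delta_i^\beta)(\theta_i-\delta^\beta_i)=\zeta\sqrt{\Delta_p}$ with $E\zeta^2\le1$. Therefore
$$\|\delta-\theta\|_p^2-\|\delta^\beta-\theta\|_p^2=\Delta_p-2\zeta\sqrt{\Delta_p}\ge(1-\varepsilon)\Delta_p-\zeta^2/\varepsilon .$$
By (2.3), on $A$ the conditional expectation of the left side given $(\beta,\theta)$ is at most $\Gamma+2+Y$, where
$$Y=\sum_{i\le p}\big[(1-b)^2-(1-\beta_i)^2+(b^2-\beta_i^2)\theta_i^2\big].$$
Given $\beta$, the variable $Y$ has mean $\sum_{i\le p}(b-\beta_i)^2/\beta_i\le2W_p(b)/B$. Its variance is at most $2\sum_{i\le p}(b^2-\beta_i^2)^2/\beta_i^2\le18W_p(b)$. So $2+E|Y|\le C(1+EW_p(b))$. ■

Both priors below split the indices into *epochs* $(T_{m-1},T_m]$, $m\ge2$, with $T_1=0$. The values of $\beta$ in different epochs are independent.

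**The first prior.** In epoch $m$ let
$$N=\lceil e^{m^3(1+T_{m-1})}\rceil,\qquad L=\log N,\qquad s_j=m^{N+j}\quad(0\le j\le N),\qquad T_m=s_N,$$
and let $e_j=2\sqrt{(1-1/m)L/s_j}$. Draw $J$ uniformly from $\{1,\dots,N\}$, and put
$$\beta_i=B(1-e_J)\quad(T_{m-1}<i\le s_J),\qquad \beta_i=B\quad(s_J<i\le T_m).$$
As $m\to\infty$ we have $L\sim\log\log T_m$ and $L\max_je_j\to0$. Also
$$W_{T_m}(B)\le T_{m-1}+4L=O(L),\qquad W_{s_J}\big(B(1-e_J)\big)\le T_{m-1}=o(L). \tag{3.12}$$

**Proposition 8** *Under the first prior, let $A$ be a fixed event, and let $\delta$ be an estimator which may depend on $m$. If $E(\mathbf 1_A\Delta_{T_m})=O(L)$, then*
$$\liminf_{m\to\infty}L^{-1}E(\mathbf 1_A\Delta_{s_J})\ge4B\,P(A).$$

**Proof.** The blocks on which $\delta$ departs from the constant factor $B$ form a list which depends only on $X$:
$$\mathcal L=\Big\{1\le j\le N:\ \sum_{s_{j-1}<i\le s_j}\big(\delta_i-(1-B)X_i\big)^2>1\Big\}.$$

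On the one hand, this list is short. Indeed
$$|\mathcal L|\le2\Delta_{T_m}+2\sum_{i\le T_m}(\beta_i-B)^2X_i^2 .$$
By the hypothesis and (3.12), $E(\mathbf 1_A|\mathcal L|)=O(L)$. Hence $P(A,\ |\mathcal L|>L^2)\to0$.

On the other hand, a short list rarely contains $J$. Let $P_0$ be the law of $X$ when $\beta_i=B$ throughout epoch $m$, the other epochs being unchanged. Given $J=j$, the law of $X$ has density $e^{\ell_j}$ with respect to $P_0$, where
$$\ell_j=\tfrac12\sum_{T_{m-1}<i\le s_j}\big[\log(1-e_j)+Be_jX_i^2\big].$$
Given $J=j$, the mean of $\ell_j$ is at most $s_j(e_j^2/4+O(e_j^3))=(1-1/m)L+o(1)$, and its variance is $O(L)$, uniformly in $j$.

Put $L'=(1-\frac1{2m})L$. Chebyshev's inequality gives $P(\ell_J>L')=O(m^2/L)$. Moreover
$$P(J\in\mathcal L,\ |\mathcal L|\le L^2,\ \ell_J\le L')\le\frac{e^{L'}}N\sum_{j=1}^NP_0(j\in\mathcal L,\ |\mathcal L|\le L^2)\le L^2e^{-L/(2m)} .$$
Both bounds tend to $0$, since $L\ge m^3$. Thus $P(A,\ J\notin\mathcal L)\to P(A)$.

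When $J\notin\mathcal L$, the triangle inequality on block $J$ gives
$$\sqrt{\Delta_{s_J}}\ge\Big(B^2e_J^2\sum_{s_{J-1}<i\le s_J}X_i^2\Big)^{1/2}-1 .$$
This block has $(1-1/m)s_J$ terms. So the quantity in parentheses, divided by $L$, tends to $4B$ in probability, and the result follows. ■

**The second prior.** In epoch $m$, all the $\beta_i$ equal one variable $B_m$, uniform on $[B(1-1/m),B]$. Let $\psi$ be the function of Lemma 13 in the appendix. By that lemma, we can choose $T_m$ so large that
$$\log T_m\ge m(1+T_{m-1}),\qquad T_m^{1/m}>T_{m-1}+3,$$
and, for all $k\in[T_m^{1/m},T_m]$, all integers $1\le M\le m$ and all measurable functions $d$,
$$E\min\Big\{k\big(d(X_{T_{m-1}+1},\dots,X_k)-(1-B_m)X_k\big)^2,\ M\Big\}\ge\Big(1-\frac2m\Big)\psi(M). \tag{3.13}$$
We have
$$W_{T_m}(B_m)\le T_{m-1}=o(\log T_m). \tag{3.14}$$

**Proposition 9** *Under the second prior, let $A$ be a fixed event determined by $\theta$, and let $\delta$ be a sequential estimator which may depend on $m$. Then*
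$$\liminf_{m\to\infty}\frac{E(\mathbf 1_A\Delta_{T_m})}{\log T_m}\ge2B\,P(A).$$

**Proof.** Fix an integer $M\ge1$, and put
$$U_m=\frac1{\log T_m}\sum_{T_m^{1/m}\le k\le T_m}\frac1k\min\{k(\delta_k-\delta_k^\beta)^2,\ M\}.$$
Then $0\le U_m\le2M$ and $U_m\le\Delta_{T_m}/\log T_m$.

Let $\mathcal F_m$ be generated by the $(\beta_i,\theta_i,X_i)$ with $i\le T_{m-1}$. Epoch $m$ is independent of $\mathcal F_m$, and $\delta$ is sequential. So (3.13) gives $E(U_m\mid\mathcal F_m)\ge\psi(M)-o(1)$, with a non-random $o(1)$.

By martingale convergence, $P(A\mid\mathcal F_m)\to\mathbf 1_A$ in $L^1$. Hence $\liminf E(\mathbf 1_AU_m)\ge\psi(M)P(A)$. Finally, $\psi(M)\to2B$ as $M\to\infty$. ■

**Theorem 10** *Let $\sigma^2=1$ and $c\ge0$. For every estimator $\delta$ there is $\theta\in\Theta_c$ such that*
$$\limsup_{p\to\infty}\frac{\mathcal E_p(\delta,\theta)}{\log\log p}\ge\frac4{1+c}.$$
*For every sequential estimator $\delta$ there is $\theta\in\Theta_c$ such that*
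$$\limsup_{p\to\infty}\frac{\mathcal E_p(\delta,\theta)}{\log p}\ge\frac2{1+c}.$$
*These inequalities hold for almost every $\theta$ under the first and the second prior respectively. In particular, both constants in (3.10) are optimal.*

**Proof.** Take the first prior. For $\kappa>0$ and $p_0\ge3$, let
$$A=\{\theta:\ \mathcal E_p(\delta,\theta)\le\kappa\log\log p\ \text{ for all }p\ge p_0\}.$$
Suppose that $P(A)>0$. For large $m$, we apply Lemma 7 twice with $\Gamma=\kappa\log\log T_m$, using (3.12).

With $(p,b)=(T_m,B)$, it gives the hypothesis of Proposition 8. With $(p,b)=(s_J,B(1-e_J))$, it gives
$$(1-\varepsilon)E(\mathbf 1_A\Delta_{s_J})\le\kappa L\,P(A)+o(L).$$
By Proposition 8, $(1-\varepsilon)4B\le\kappa$ for every $\varepsilon$, so $\kappa\ge4B$.

Thus $P(A)=0$ whenever $\kappa<4B$. A countable union over $p_0$ and rational $\kappa$ proves the first assertion.

For the second, take the second prior and replace $\log\log$ by $\log$. Lemma 7 with $(p,b)=(T_m,B_m)$, together with (3.14) and Proposition 9, gives $\kappa\ge2B$ in the same way. ■

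**$\sigma$ unknown:** We now show that (3.11) cannot be improved, even by estimators which use $S^2$ in an arbitrary way.

**Theorem 11** *Let $n\ge1$ and $\kappa\ge0$. Suppose that an estimator $\delta(X,S^2)$ satisfies*
$$R_p(\delta,\theta)\le p\sigma^2-\nu\,(p^2-\kappa p\log\log p)\,\sigma^4E(1/Q_p) \tag{3.15}$$
*for all $p\ge p_0$, all $\theta$ and all $\sigma$. Then $\kappa\ge4$. If $\delta$ is sequential and satisfies (3.15) with $\log p$ in place of $\log\log p$, then $\kappa\ge2$.*

**Proof.** Draw $\beta$ from the first prior with $c=0$, and fix a large $m$. Independently, draw $\log\sigma^2$ uniformly from $[-M,0]$. By Lemma 14 in the appendix, we can choose $M$ so that $|1-\nu/\nu_M|\,T_m\le1$.

Given $(\beta,\sigma)$, let the $\theta_i$ be independent $N(0,\beta_i^{-1}-\sigma^2)$. Then $(\beta,X)$ has the same law as in the known variance case, and it is independent of $(\sigma,S^2)$. The posterior mean of $X_i-\theta_i$, given $(X,\beta,\sigma,S^2)$, is $\sigma^2\beta_iX_i$.

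Let $(p,b)$ be either of the two pairs in (3.12). Put $d_i=\delta_i-X_i$ and $G_p=p^2-\kappa p\log\log p$, so that $0<G_p\le p^2$ for large $m$. We subtract $p\sigma^2$ from (3.15), divide by $\sigma^4$ and integrate. Jensen's inequality applied to $1/Q_p$ gives
$$E\sum_{i\le p}\Big(\frac{d_i^2}{\sigma^4}+2\beta_iX_i\frac{d_i}{\sigma^2}\Big)\le-\nu\,E\frac{G_p}{\sum_{i\le p}\beta_i^{-1}} .$$

Let $f_i(X)=\nu_M^{-1}E(d_i/\sigma^2\mid X)$. By Lemma 14, the left side is at least $\nu_ME\sum_{i\le p}(f_i^2+2\beta_iX_if_i)$. Consider the estimator $X+f(X)$, for which $\Delta_p=\sum_{i\le p}(f_i+\beta_iX_i)^2$. Since $\sum_{i\le p}\beta_i^{-1}\ge p$, we obtain
$$E\Delta_p\le E\Big(\sum_{i\le p}\beta_i-\frac{p^2}{\sum_{i\le p}\beta_i^{-1}}\Big)+\kappa\log\log T_m+1 .$$
The term in parentheses equals $\min_u\sum_{i\le p}(u-\beta_i)^2/\beta_i$, which is at most $2W_p(b)$.

By (3.12), it follows that $E\Delta_{T_m}=O(L)$ and $E\Delta_{s_J}\le(\kappa+o(1))L$. Proposition 8, with $A$ the whole space and $B=1$, gives $\kappa\ge4$.

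If $\delta$ is sequential, so is $X+f(X)$. The same computation with the second prior and (3.14) gives $E\Delta_{T_m}\le(\kappa+o(1))\log T_m$. Proposition 9 then gives $\kappa\ge2$. ■

## IV. Numerical values

By Theorem 6, the ratio $\gamma_p^s/(p-2)^2$ is a fraction of the James-Stein saving which $\delta^s$ keeps at every $\theta$, whether $\sigma$ is known or not. The following values come from the recursion $\gamma_k^s=\gamma^s_{k-1}+\sqrt{1+4\gamma^s_{k-1}}-1$.

| $p$ | 3 | 4 | 5 | 6 | 7 | 8 | 10 | 15 | 20 |
|---|---|---|---|---|---|---|---|---|---|
| $\gamma_p^s$ | 1 | 2.236 | 4.390 | 7.697 | 12.34 | 18.43 | 35.34 | 107.4 | 224.5 |
| $\gamma_p^s/(p-2)^2$ | 1 | 0.559 | 0.488 | 0.481 | 0.493 | 0.512 | 0.552 | 0.635 | 0.693 |

The estimator $\delta^*$ coincides with $\delta^s$ on the first $k_0$ coordinates. We have not tried to make $k_0$ small, so the advantage proved for $\delta^*$ is asymptotic.

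## V. Appendix

**Lemma 12** *We have $\sqrt{\gamma^s_p}=p-\log p+O(1)$, and $0.48(p-2)^2\le\gamma_p^s\le(p-2)^2$ for all $p\ge3$.*

**Proof.** Put $w_k=a_k+\frac12=(\gamma^s_{k-1}+\frac14)^{1/2}$. Then $w_k>1$ and $w_{k+1}^2=(w_k+1)^2-2$, so
$$w_{k+1}-w_k=1-\frac2{w_{k+1}+w_k+1}\ge\frac13 .$$
Thus $w_k$ grows linearly, and the identity gives $w_k=k+O(\log k)$. Substituting this back, $w_{k+1}-w_k=1-1/k+O(k^{-2}\log k)$, which proves the first assertion.

Next,
$$\sqrt{\gamma^s_k}-\sqrt{\gamma^s_{k-1}}=\frac{2a_k}{\sqrt{\gamma^s_k}+\sqrt{\gamma^s_{k-1}}}\in\Big[\frac{a_k}{a_k+1},\,1\Big].$$
This gives the upper bound. For $k\ge7$ we have $a_k>2.3$, so the increment exceeds $0.695>\sqrt{0.48}$. The cases $p\le6$ are in the table. ■

**Lemma 13** *Let $m\ge2$, and let $b$ be uniform on $[B(1-1/m),B]$. Given $b$, let $Y_1,\dots,Y_r$ be independent $N(0,1/b)$. Put $\psi(M)=E\min(2B\zeta^2\xi^2,M)$, where $\zeta,\xi$ are independent standard normal variables. Then*
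$$\liminf_{r\to\infty}\ \inf_d\ E\min\big\{r\big(d(Y_1,\dots,Y_r)-(1-b)Y_r\big)^2,\ M\big\}\ge(1-1/m)\psi(M).$$

**Proof.** Let $\hat b=r/\sum_iY_i^2$. By the Bernstein-von Mises theorem [23, Theorem 10.1], the total variation distance between the posterior law of $b$ and $N(\hat b,2\hat b^2/r)$ tends to $0$ in probability. This distance does not involve $d$.

We have $(d-(1-b)Y_r)^2=Y_r^2(b-\tilde b)^2$, where $\tilde b=1-d/Y_r$ is a function of the data. Under a normal law for $b$, the expectation of $\min\{rY_r^2(b-\tilde b)^2,M\}$ is smallest when $\tilde b$ is the centre, by Anderson's lemma [23, Lemma 8.5].

So the infimum is at least $E\min(2\hat b^2Y_r^2\xi^2,M)-o(1)$, with $\xi$ independent of the data. Finally, $\hat b/b\to1$ in probability, $bY_r^2\sim\chi^2_1$, and $b\ge B(1-1/m)$. ■

**Lemma 14** *Let $\log\sigma^2$ be uniform on $[-M,0]$, and let $V=S^2/\sigma^2\sim\chi_n^2$ be independent of $\sigma$. There are constants $\nu_M>0$, tending to $\nu$ as $M\to\infty$, such that*
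$$\big(E[d(S^2)/\sigma^2]\big)^2\le\nu_M\,E[d(S^2)^2/\sigma^4]$$
*for every function $d$ for which the right side is finite.*

**Proof.** Write $d(S^2)/\sigma^2=\varphi(S^2)V$. The Cauchy-Schwarz inequality gives the claim with
$$\nu_M=E\Big[\frac{E(V\mid S^2)^2}{E(V^2\mid S^2)}\Big].$$
Given $S^2$, the law of $V$ is the $\chi_n^2$ law conditioned on $[S^2,e^MS^2]$. The endpoints tend to $0$ and $\infty$ in probability. The ratio is at most $1$, and it tends in probability to $n^2/(n(n+2))=\nu$. ■

## VI. Conclusion

The limiting risk ratios studied in [1], [7] and [9] do not require a new estimator for each dimension. One estimator dominates the maximum likelihood estimator for every $p\ge3$, and its upper limiting risk ratio is at most that of the James-Stein estimator.

The cost of this appears in the next term. In the James-Stein saving, the constant $p-2$ must be replaced, for infinitely many $p$, by $p-(2+o(1))\log\log p$, or by $p-(1+o(1))\log p$ for sequential estimators. These values can be achieved for all $p$ together, with $\sigma^2$ known or unknown. For known $\sigma^2$, the resulting excess is also optimal on each set $\Theta_c$. For unknown $\sigma^2$, we have proved optimality only among bounds valid for all $(\theta,\sigma)$.

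It remains to find the cost between the two cases treated here, for instance when $\delta_k$ may use $X_1,\dots,X_{2k}$.
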